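# PROBABILISTIC ANALYSIS OF THE GAUSSIAN MULTIDIMENSIONAL KNAPSACK PROBLEM WITH COMBINATORIAL SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We add a fixed number of knapsack constraints to an optimisation problem over a set $X\subseteq\{0,1\}^n$, taking all profits and weights to be independent standard normal variables. For every $X$ whose Gaussian width is large compared with its radius, and right-hand sides away from the limit of feasibility, we bound the Lagrangian duality gap with the best possible constant. If a constant fraction of the variables can be freed by disjoint local changes of bounded size, we solve the problem exactly with high probability in polynomial time, given only an oracle for linear optimisation over $X$. This covers strongly NP-hard problems. When a smooth penalty replaces the knapsack constraints, no condition on $X$ is needed. For uniform $[0,1]$ data the result on exact solution of the constrained problem fails, unless NP $\subseteq$ BPP.

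## 1. Introduction

We study the multidimensional knapsack problem in which the chosen items must also form a member of a given nonempty family $X\subseteq\{0,1\}^n$. This is the problem IP($b$):

$$\text{Maximise } p\cdot x \tag{1.1a}$$

subject to

$$Wx\le b, \tag{1.1b}$$

$$x\in X. \tag{1.1c}$$

The matrix $W$ is $m\times n$, where $m\ge1$ is fixed and $n\to\infty$. The set $X$ is chosen first, and then

$$\text{the entries of } p \text{ and } W \text{ are drawn independently from } N(0,1). \tag{1.2}$$

Thus profits and weights take both signs, as in [3]. We write *a.s.* for "with probability tending to one".

An *oracle* for $X$ returns, for any $v\in\mathbb R^n$, a point $\operatorname{opt}(v)$ maximising $v\cdot x$ over $X$. Let $v_{\rm IP}$ be the value of (1.1), and $v_{\rm LP}$ the value when $X$ is replaced by its convex hull. The latter is the bound given by Lagrangian relaxation of (1.1b).

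Much is known when $X$ is the whole cube. For uniform data and $m=1$, Lueker [15] bounded the expected gap by $O(\log^2n/n)$. Exact algorithms were given by Goldberg and Marchetti-Spaccamela [11] and by Beier and Vöcking [1]. Dyer and Frieze [8] obtained both a gap bound and an exact algorithm for every fixed $m$. Later work treats branch-and-bound [6], Gaussian data [3] and other distributions [4]. All these arguments use the freedom to change variables independently. We ask how far the conclusions hold when the problem underneath the random constraints is merely easy to optimise over.

For general $X$ the main results come from smoothed analysis. The expected number of Pareto optimal solutions is polynomial [20], [16], but this does not tell us how to find them. Beier and Vöcking [2] showed that polynomial smoothed complexity is equivalent to the existence of a randomised pseudopolynomial algorithm. Their approach therefore stops at strongly NP-hard problems, and a single knapsack constraint can produce one. An example is the independent set problem in bipartite graphs of maximum degree three; see [18], [7].

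Our first result needs no combinatorial structure. Put

$$\sigma=\max_{x\in X}|x|,\qquad \omega=\omega(X)=E\max_{x\in X}p\cdot x ,$$

where $|\cdot|$ is the Euclidean norm. The number $\omega$ is the *Gaussian width* of $X$. Let $b^-_i=\max(-b_i,0)$.

**THEOREM 1.1.** *Let $X=X_n$ be any finite subsets of $\mathbb R^n$ with $\omega/\sigma\to\infty$. Let $|b^-|=\beta\omega$, where $\limsup\beta<1$. Then a.s. IP($b$) is feasible and*

$$v_{\rm LP}-v_{\rm IP}\le(1+o(1))\,\frac{m}{\sqrt{1-\beta^2}}\;\frac{\sigma^2}{\omega}\,\log\frac{\omega}{\sigma}. \tag{1.3}$$

*Equality holds if $X$ consists of the $n$ unit vectors, $\beta\in(0,1)$ is fixed and every $b_i=-\beta\omega/\sqrt m$.*

The bound is $O(\log n)$ for independence systems, since they have $\omega\ge\sigma^2/\sqrt{2\pi}$. The same is true for subsets of the cube with $2^{\Omega(n)}$ points, since they shatter $\Omega(n)$ coordinates. For the cube itself the bound of [3] is smaller.

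For exact solution we need a little slack in $X$. Call item $j$ a *$k$-switch* if there are a set $B_j$ of at most $k$ other items and a *pattern* $a_j\in\{0,1\}^{B_j}$ with the following property: every $x\in X$ remains in $X$ when its coordinates in $B_j$ are overwritten by $a_j$ and $x_j$ is given either value. Call $X$ *$(\gamma,k)$-loose* if it has at least $\gamma n$ such switches with the sets $B_j\cup\{j\}$ disjoint. The following are loose, with constant $\gamma$ and $k$.

1. Any $X$ which leaves $\gamma n$ variables unconstrained. The other variables may be restricted in any way at all, and $B_j=\emptyset$.
2. The solutions of any nonnegative packing system with boundedly many nonzeros per row and column, in which each single item is feasible. Set the items sharing a row with $j$ to zero.
3. The ideals of any partial order in which each element is comparable with boundedly many others. Set the predecessors of $j$ to one and its successors to zero.

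In the last two cases disjoint switches can be chosen greedily.

A point $x\in X$ is *Pareto optimal* if no other $y\in X$ has $p\cdot y\ge p\cdot x$ and $Wy\le Wx$. With probability one, the optimum of every feasible IP($b$) is such a point. Our algorithms run on a real RAM which can sample normal variables and call the oracle. The main result is

**THEOREM 1.2.** *Fix $m,k$ and $\gamma,A>0$. There is a randomised polynomial time algorithm which, given an oracle for any $(\gamma,k)$-loose $X$, finds all Pareto optimal points with probability $1-O(n^{-A})$. It then solves IP($b$) exactly for all $b$ simultaneously.*

The algorithm is not told the switches. The theorem applies, for instance, to knapsack problems with a bipartite conflict graph of bounded degree, or with precedence constraints as in example 3. In both cases the oracle is a minimum cut computation. We know of no earlier exact polynomial time algorithm for these problems on random data.

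If the constraints are softened, looseness is unnecessary.

**THEOREM 1.3.** *Fix $m$ and $\kappa,A\ge1$. There is a randomised polynomial time algorithm which, given an oracle for any $X\subseteq\{0,1\}^n$, outputs a subset of $X$ having the following property with probability $1-O(n^{-A})$. It contains every maximiser over $X$ of*

$$p\cdot x+f(Wx),$$

*for every differentiable $f$ such that $|\nabla f|\le\kappa$ and $\nabla f$ is $(\kappa/n)$-Lipschitz.*

For example, $f(t)=nf_0(t/n)$ is allowed whenever $f_0$ has bounded first and second derivatives. For convex $f$ it suffices to enumerate the vertices of a projection of $\operatorname{conv}X$, as in Kelner and Nikolova [13]. Here the optimum need not be such a vertex.

The choice of distribution matters. Recall that linear optimisation over the closed vertex sets of a digraph is a minimum cut problem.

**THEOREM 1.4.** *Let $m=1$ and let the data be uniform on $[0,1]$ instead of normal. Let $X$ range over the families of closed sets of digraphs in which half the vertices are isolated. Unless NP $\subseteq$ BPP, no randomised polynomial time Turing machine with access to the bits of the data solves IP($b$) with probability at least $3/4$ for every such $X$ and rational $b$.*

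The algorithms of [11] and [8], like the path algorithm of Handler and Zang [12], enumerate the points whose Lagrangian value is within the gap of the best. Our gap bound is too large for that. We show instead that each Pareto optimal point becomes almost optimal for a Lagrangian objective once every coefficient is moved by $O(\log n/n)$ in its favour. For any $X$, all points with this property can be found by randomly perturbed oracle calls.

The exponents in our running times are large, and the algorithms do not certify their answers. We do not know whether looseness can be removed from Theorem 1.2.

## 2. Preliminaries

We first fix notation and collect some tools. Write $L=\log n$, and assume throughout that $n$ is large. A random vector or matrix is *standard* if its entries are independent $N(0,1)$ variables. A statement holds *w.h.p.* if, for each fixed $A$, its constants can be chosen so that it fails with probability $O(n^{-A})$. Constants may depend on $m,k,\gamma,\kappa,A$, but not on $X$.

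Let $G$ be the $(m+1)\times n$ matrix with rows $p$ and $-W$. Given a unit vector $\theta\in\mathbb R^{m+1}$, let $P$ be the orthogonal projection onto $\theta^\perp$, and put

$$g=G^T\theta,\qquad H=PG,\qquad\text{so that}\qquad Gv=(g\cdot v)\theta+Hv. \tag{2.1}$$

If $\theta^\perp$ is identified with $\mathbb R^m$, then $g$ and $H$ are standard and independent.

Let $T$ be a finite subset of the ball of radius $\sigma$ about the origin. The variable $\max_{x\in T}g\cdot x-\omega(T)$ has moment generating function at most $e^{\lambda^2\sigma^2/2}$ [5, Theorem 5.5]. So its variance is at most $\sigma^2$, and if $T=T_1\cup\dots\cup T_r$ then

$$\omega(T)\le\max_i\omega(T_i)+\sigma\sqrt{2\log r}. \tag{2.2}$$

If $\Gamma$ is a standard $D\times n$ matrix, the Dvoretzky–Milman theorem, in the form of [21, §11.2], gives

$$E\sup_{|u|=1}\Big|\max_{x\in T}u\cdot\Gamma x-\omega(T)\Big|=O(\sigma\sqrt D). \tag{2.3}$$

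Except with exponentially small probability, the operator norm of $G$ satisfies

$$\|G\|\le2\sqrt n. \tag{2.4}$$

In that case $\|g\|_1\le2n$ for every $\theta$, and $|Gv|\le2n$ for $v\in[-1,1]^n$.

The next lemma is a special case of Theorem 4 of Borst, Dadush and Mikulincer [4].

**LEMMA 2.1.** *There is $c=c(m)>0$ such that the following holds for large $r$. Given $r$ independent standard vectors in $\mathbb R^m$, with probability at least $1-e^{-cr}$ every $t$ with $|t|\le c\sqrt r$ is within $e^{-cr}$ of the sum of some subset of them.* ∎

We also need to count nearly optimal solutions, as was done for the cube in [8, §4].

**LEMMA 2.2.** *Let $Y\subseteq\{0,1\}^n$ and $c:Y\to\mathbb R$. Let $g$ be a random vector such that, for every set $S$ of coordinates, the conditional density of $g_S$ given the other coordinates is at most $1$. Let $N$ be the set of points within $\delta$ of the maximum of $c(y)+g\cdot y$ over $Y$. Then $E|N|\le e^{4\sqrt{n\delta}}$.*

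PROOF. A family *shatters* $S$ if its restrictions to $S$ give all of $\{0,1\}^S$. By Pajor's lemma [17], $|N|$ is at most the number of sets that $N$ shatters.

Fix a set $S$ of size $r$ shattered by $Y$, and condition on $g$ outside $S$. The best value among points with $y_S=a$ is $V_a+g_S\cdot a$, where $V_a$ is now fixed. If $N$ shatters $S$, these $2^r$ values lie in an interval of length $\delta$. If this happens for both $g_S$ and $g'_S$, then $(g_S-g'_S)\cdot(a-a')\le2\delta$ for all $a,a'$, that is, $\|g_S-g'_S\|_1\le2\delta$. So $g_S$ is confined to a set of volume at most $(4\delta)^r/r!$. Hence

$$E|N|\le\sum_r\binom nr\frac{(4\delta)^r}{r!}\le\sum_r\frac{(4n\delta)^r}{(r!)^2}\le e^{4\sqrt{n\delta}}.\qquad∎$$

Let $d(x,y)$ be Hamming distance and let $s(x)=2x-\mathbf 1$, so that $s(x)\cdot(y-x)=-d(x,y)$. For $x\in X$ define

$$\Phi_\mu(x,v)=\max_{y\in X}\{v\cdot(y-x)-\mu\,d(x,y)\}.$$

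We call $x$ *$(\mu,\delta)$-stable* for $v$ if $\Phi_\mu(x,v)\le\delta$. Equivalently, $x$ is within $\delta$ of optimal for the objective $v+\mu s(x)$. When $\delta=0$ we say *$\mu$-stable*.

**LEMMA 2.3.** *If $g$ is standard, $0\le\mu\le1$ and $F\ge0$, then*

$$E\Big[\mathbf 1_{\{\|g\|_1\le2n\}}\sum_{x\in X}F(x,g+\mu s(x))\Big]\le e^{3\mu n}\,E\sum_{x\in X}F(x,g).$$

PROOF. Translate $g$ separately in each term. The ratio of the normal densities at $g$ and at $g+\mu s(x)$ is $\exp(\mu s(x)\cdot g+\mu^2n/2)\le e^{3\mu n}$. ∎

If $F(x,v)$ indicates that $x$ is optimal for $v$, the lemma counts $\mu$-stable points. This calculation is close to Vitale's treatment of the Wills functional [22].

## 3. Proof of Theorem 1.1

We choose $\theta$ so that $g$ is a Lagrangian objective. The points nearly optimal for $g$ turn out to form a set of large width. We then use the independent matrix $H$ to find one of them which almost exactly meets the constraints. The following lemma does for arbitrary sets what Lemma 3.4 of [8] does for subset sums. Its proof is in the appendix.

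**LEMMA 3.1.** *Fix $0<\eta<1$ and $K>0$. Let $T$ be a finite subset of the unit ball with $\omega(T)\ge\tau$, let $H$ be standard with $m$ rows, let $|t|\le K$, and let $\delta^m=e^{-(1-\eta)\tau^2/2}$. Then*

$$\Pr(\exists x\in T:\ |Hx-t|\le\delta)\to1\quad\text{as }\tau\to\infty,$$

*uniformly in $T$, $t$ and the dimension.*

Scale $X$ so that $\sigma=1$. Fix $0<\eta<1$ and define

$$\delta=\frac1\omega,\qquad\tau^2=\frac{2m\log\omega}{1-\eta},\qquad\epsilon=\frac{(1+\eta)\tau}{\omega},\qquad\Delta=\frac{(1+\eta)\epsilon^2\omega}{2}. \tag{3.1}$$

Take $\theta=(\theta_0,b^-/\omega)$, where $\theta_0=\sqrt{1-\beta^2}$. Let $M=\max_X g\cdot x$ and $N=\{x\in X:g\cdot x\ge M-\Delta\}$.

**LEMMA 3.2.** *A.s. $\omega(N)\ge(1+\eta/2)\tau$.*

PROOF. Let $h$ be standard and independent of $g$, and let $x_t$ maximise $(g+th)\cdot x$. We have

$$(1+t^2)\,h\cdot x_t=t\,(g+th)\cdot x_t+(h-tg)\cdot x_t .$$

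The maximum $(g+th)\cdot x_t$ has mean $\omega\sqrt{1+t^2}$ and variance at most $1+t^2$. The vector $h-tg$ is independent of $g+th$, and hence of $x_t$. Since $\epsilon^3\omega\to0$, it follows that

$$E|h\cdot x_t-t\omega|\le3,\qquad0\le t\le\epsilon .$$

The derivative of $\max_X(g+th)\cdot x$ is $h\cdot x_t$ for almost all $t$. Therefore

$$M-g\cdot x_\epsilon=\epsilon\,h\cdot x_\epsilon-\int_0^\epsilon h\cdot x_t\,dt,$$

and $E|M-g\cdot x_\epsilon-\epsilon^2\omega/2|\le6\epsilon=o(\epsilon^2\omega)$. So a.s. $x_\epsilon\in N$ and $h\cdot x_\epsilon\ge(1+3\eta/4)\tau$. Given $g$, the variable $\max_N h\cdot x$ has mean $\omega(N)$ and variance at most one. The lemma follows. ∎

Cover $N$ by $O(\tau^2)$ slabs $\{x\in X:\zeta\le g\cdot x\le\zeta+\delta\}$ with $M-\Delta\le\zeta\le M$. By Lemma 3.2 and (2.2), a.s. one such slab $T$ has width at least $\tau$. For its value of $\zeta$, define

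$$u=(u_0,\ b^-+2\delta\mathbf 1)\quad\text{by}\quad\theta\cdot u=\zeta .$$

Then $\theta_0u_0=\zeta-\beta^2\omega-O(\delta)$, and so

$$|Pu|\le|u-\omega\theta|=O(1+|M-\omega|).$$

This is bounded in probability. Both $T$ and $u$ depend only on $g$, so Lemma 3.1 a.s. provides $x\in T$ with $|Hx-Pu|\le\delta$. By (2.1), $|Gx-u|\le2\delta$. Thus $x$ is feasible and

$$\theta_0v_{\rm IP}\ge M-\beta^2\omega-\Delta-O(\delta).$$

On the other hand, each $x\in\operatorname{conv}X$ with $Wx\le b$ satisfies $M\ge g\cdot x\ge\theta_0\,p\cdot x+\beta^2\omega$. Hence $v_{\rm LP}-v_{\rm IP}\le\Delta/\theta_0+O(\delta)$. As $\eta$ is arbitrary, (1.3) follows.

Now let $X$ consist of the unit vectors, so that $GX$ is the set of columns $G_j$. Define $a$ by $n\Pr(N(0,1)\ge a)=1$. Then $a\sim\omega$. For a fixed unit vector $\theta$, the usual normal tail estimate gives

$$\Pr\Big(\max_j\theta\cdot G_j\le a-\frac{3\log\log a}{a}\Big)\le e^{-\log^2a}.$$

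Apply this on an $a^{-3}$-net of the sphere, and note that a.s. all $|G_j|\le2a$. It follows that a.s. $\operatorname{conv}GX$ contains the ball of radius $a-o(\log a/a)$. Consequently

$$v_{\rm LP}\ge\big(a^2-\beta^2\omega^2-o(\log a)\big)^{1/2}.$$

For $v$ of order $a$, the expected number of feasible $j$ with $p_j\ge v$ is $O\big(a^{-m}e^{(a^2-\beta^2\omega^2-v^2)/2}\big)$. So a.s.

$$v_{\rm IP}\le\big(a^2-\beta^2\omega^2-(2m-o(1))\log a\big)^{1/2}.$$

Subtraction gives equality in (1.3). ∎

## 4. Proof of Theorems 1.2 and 1.3

Let $\Theta$ be an $n^{-3}$-net of the unit sphere in $\mathbb R^{m+1}$, of size $O(n^{3m})$. Choose it so that each nonnegative unit vector is within $n^{-3}$ of a nonnegative member of $\Theta$. For both theorems we run the following procedure on $g=G^T\theta$ for every $\theta\in\Theta$, and take the union of the outputs. The constant $K$ and the integer $C_1=C_1(K)$ are chosen below.

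**Algorithm LIST.**

(0) $\mu:=KL/n$; $\ \nu:=2\mu$; $\ Z:=\{\operatorname{opt}(g)\}$.

(1) For $r=2^{\lceil\log_2n\rceil},\dots,4,2,1$ perform the following round.

- Put $\epsilon_r:=\nu\sqrt{r/(4C_1L)}$.
- For each $z$ in $Z$ at the start of the round, repeat $n^{145C_1}$ times: draw a new standard vector $h$, compute
$$y:=\operatorname{opt}(g+3\nu s(z)+\epsilon_rh),$$
and add $\operatorname{opt}(g+2\nu s(y))$ to $Z$.
- Stop if $|Z|>n^{C_1}$.

(2) For each $z\in Z$, output the $n^{C_1}$ best points of $X$ for the objective $g+\nu s(z)$.

END

Step 2 uses Lawler's method [14]. Each point output costs $O(n)$ optimisations with some variables fixed, and variables can be fixed by giving them large coefficients. So LIST runs in polynomial time.

**LEMMA 4.1.** *For every $X\subseteq\{0,1\}^n$ and fixed $K$, w.h.p. LIST outputs all points which are $(KL/n,KL^2/n)$-stable for the standard vector $g$.*

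The proof rests on the following inequality, whose right side does not depend on the noise level $\epsilon$.

**LEMMA 4.2.** *If $g,h$ are independent and standard, and $\mu,\epsilon>0$, then*

$$E\exp\Big(\frac{2\mu}{\epsilon^2}\,\Phi_\mu(\operatorname{opt}(g),g+\epsilon h)-\frac\mu2\|g\|_1\Big)\le e^{\mu^2n/2}.$$

PROOF. We start with the rotation argument of Maurey and Pisier [19]. Put

$$M(v)=\tfrac12\max_{y\in X}v\cdot s(y),\qquad g_t=g\cos t+h\sin t,\qquad\alpha=\arctan\epsilon,\qquad\lambda=\frac{2\mu}{\epsilon\sin\alpha}.$$

Then $M(g_\alpha)-M(g)=\frac12\int_0^\alpha s(\operatorname{opt}(g_t))\cdot g_t'\,dt$. The derivative $g'_t$ is standard and independent of $g_t$. By Jensen's inequality, and since $\alpha\le\epsilon$,

$$Ee^{\lambda(M(g_\alpha)-M(g))}\le e^{\lambda^2\alpha^2n/8}\le\exp\Big(\frac{\mu^2n}{2}+\frac{\mu^2n}{2\epsilon^2}\Big). \tag{4.1}$$

Let $x=\operatorname{opt}(g)$. As $g_\alpha=(g+\epsilon h)\cos\alpha$, the exponent on the left equals

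$$\frac{2\mu}{\epsilon^2}\Phi_0(x,g+\epsilon h)+\frac\mu\epsilon\,h\cdot s(x)-\frac{\mu\cos\alpha}{1+\cos\alpha}\,g\cdot s(x).$$

The last term, with its sign, is at least $-\mu\|g\|_1/2$. Condition on $g$ and absorb the middle term into the density of $h$. This produces a factor $e^{\mu^2n/(2\epsilon^2)}$ and replaces $\epsilon h$ by $\epsilon h+\mu s(x)$, which turns $\Phi_0$ into $\Phi_\mu$. Cancel this factor in (4.1). ∎

PROOF OF LEMMA 4.1. Put $\delta=KL^2/n$. If $C_1$ is large enough then w.h.p. $g$ has the following properties.

(a) At most $n^{C_1}$ points are $2\nu$-stable.

(b) For each $\nu$-stable $z$, at most $n^{C_1}$ points are within $4\delta$ of optimal for $g+\nu s(z)$.

(c) For each $\nu$-stable $x$ and each round $r$,
$$E_h\exp\big(2\nu\epsilon_r^{-2}\,\Phi_{2\nu}(x,g+\epsilon_rh)\big)\le n^{C_1}/2 .$$

Each follows from Lemma 2.3 and Markov's inequality, because $\nu n$ and $\sqrt{n\delta}$ are $O(L)$. For (a), use the shift $2\nu$ and let $F(x,v)$ indicate that $x$ is optimal for $v$. For (b), use the shift $\nu$, multiply this indicator by the number of points within $4\delta$ of optimal for $v$, and apply Lemma 2.2. For (c), multiply it instead by

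$$E_h\exp\big(2\nu\epsilon_r^{-2}\Phi_\nu(x,v+\epsilon_rh)-\nu\|v\|_1/2\big)$$

and apply Lemma 4.2, noting that $\|g+\nu s(x)\|_1\le3n$. The resulting bound does not involve $\epsilon_r$, so the choice of $C_1$ is not circular. Fix $g$ satisfying (a)–(c).

Next, if $z=\operatorname{opt}(g+\lambda s(y))$ with $\lambda\ge0$, then for all $x\in X$

$$g\cdot(x-z)\le\lambda\big(d(x,y)-d(z,y)\big)\le\lambda\,d(x,z). \tag{4.2}$$

So $z$ is $\lambda$-stable. (This is the argument behind Ekeland's principle [10].) In particular all members of $Z$ are $2\nu$-stable, and by (a) the algorithm does not stop early.

Let $x$ be $\nu$-stable, and suppose that at the start of round $r$ some $z\in Z$ has $d(x,z)\le r$. This is true in the first round. Consider first the point

$$y^*=\operatorname{opt}(g+3\nu s(x)+\epsilon_rh).$$

It satisfies $\nu d(x,y^*)\le\Phi_{2\nu}(x,g+\epsilon_rh)$. By (c), with probability at least $1/2$,

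$$d(x,y^*)\le\frac{C_1L\epsilon_r^2}{2\nu^2}=\frac r8 .$$

The algorithm uses $s(z)$ in place of $s(x)$. This amounts to translating $h$ by a vector of squared length at most $36\nu^2r/\epsilon_r^2=144C_1L$. The likelihood ratio of that translation has second moment at most $n^{144C_1}$. By the Cauchy–Schwarz inequality, each trial from $z$ therefore gives $d(x,y)\le r/8$ with probability at least $n^{-144C_1}/4$.

Suppose this happens, and let $z'$ be the point added to $Z$. By (4.2) and the stability of $x$,

$$2\nu\big(d(x,z')-2d(x,y)\big)\le g\cdot(z'-x)\le\nu\,d(x,z').$$

Hence $d(x,z')\le4d(x,y)\le r/2$. All the trials fail with probability at most $\exp(-n^{C_1}/4)$. Summing over $x$ and $r$, we see that w.h.p. $Z$ finally contains every $\nu$-stable point.

Lastly let $x$ be $(\mu,\delta)$-stable, and put $z=\operatorname{opt}(g+\nu s(x))$. By (4.2), $z$ is $\nu$-stable and

$$2\mu\,d(x,z)\le g\cdot(z-x)\le\delta+\mu\,d(x,z).$$

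Thus $\mu d(x,z)\le\delta$ and $g\cdot(z-x)+\nu d(x,z)\le4\delta$. So $x$ is within $4\delta$ of optimal for $g+\nu s(z)$, and by (b) it is output in Step 2. ∎

It remains to show that the points we want are stable. Suppose that $X$ is loose, and fix $\lceil\gamma n\rceil$ disjoint switches. We begin by extracting a set of effectively unconstrained items.

For a switch $j$, let $\rho_j$ be the least of the numbers $s(a_j)_l\,G_{il}$, over all rows $i$ and all $l\in B_j$. Put $\rho_j=\infty$ if $B_j$ is empty. Call $B_j$ *favourable* if $\rho_j\ge0$. Overwriting a favourable block by its pattern decreases no coordinate of $Gx$. Hence

$$\text{a Pareto optimal point carries the pattern on every favourable block.} \tag{4.3}$$

Given $G$, *release* the switches independently, switch $j$ with probability

$$\psi_j=\tfrac12\min\{1,(\rho_j-1)^+\}.$$

This is only a device of the analysis. Let $J$ be the set of released switches. Let $I$ be the set of items outside $\bigcup_{j\in J}(B_j\cup\{j\})$, and let $Y$ be the projection of $X$ onto $I$. Any member of $Y\times\{0,1\}^J$, completed by the patterns on the released blocks, belongs to $X$.

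Unconditionally, the switches are released independently with probabilities bounded below. So w.h.p. $|J|=\Omega(n)$. Conditional on $J$, the columns in $J$ are standard, while the columns in $I$ have density proportional to

$$\exp\Big(-\frac12\sum_{l\in I}|G_l|^2\Big)\prod_{j\text{ unreleased}}(1-\psi_j). \tag{4.4}$$

Vectors indexed by $I$ or $J$ will be padded with zeros when necessary. For $\theta\in\Theta$, let $z^\theta$ maximise $g\cdot z$ over $\{0,1\}^J$. Define the *loss* of $z\in[0,1]^J$ by

$$\ell(z)=g\cdot(z^\theta-z)=\sum_{j\in J}|g_j|\,|z_j-z_j^\theta| .$$

**LEMMA 4.3.** *There are constants $c,C>0$ such that w.h.p. the following hold for all $\theta\in\Theta$.*

(a) *Every $z\in[0,1]^J$ satisfies $|H(z-z^\theta)|\le CL+n\ell(z)/L$.*

(b) *For every $\xi\in\theta^\perp$ with $|\xi|\le cn$ there is $z\in\{0,1\}^J$ with*
$$|H(z-z^\theta)-\xi|\le1/n,\qquad\ell(z)\le C(L^2+|\xi|^2)/n .$$

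PROOF. It suffices to consider a fixed $\theta$ and a fixed $J$ of size $\Omega(n)$.

(a) We have $|H(z-z^\theta)|\le\sum_{j\in J}(|H_j|-n|g_j|/L)^++n\ell(z)/L$. The summands are independent, and

$$E\exp\big((|H_j|-n|g_j|/L)^+\big)\le1+Ee^{|H_j|}\,Ee^{-n|g_j|/L}=1+O(L/n).$$

Markov's inequality now gives (a).

(b) Order $J$ by increasing $|g_j|$. For $i\le|J|/5$, Chernoff's bound shows that the $i$th value is at most $5i/|J|$, except with probability $e^{-i/4}$. So w.h.p. this holds for all $i$ between $i_0=\lceil C_2L\rceil$ and $|J|/5$, where $C_2$ is a large constant. Condition on $g$. Changing coordinate $j$ of $z^\theta$ adds $h_j=(1-2z^\theta_j)H_j$ to its image under $H$, and the $h_j$ are independent and standard. Reserve the first $i_0$ of them.

Let $\xi'\in\mathbb Z^m$ be nearest to $\xi$. Starting from the residual $\xi'$, examine the next $\lceil C_2(|\xi'|+L)\rceil$ vectors $h_j$ in turn, subtracting each if this shortens the residual. While the residual $\zeta$ has length at least one, the next vector lies within $1/2$ of $\zeta/|\zeta|$ with probability bounded below in terms of $m$. It then shortens the residual by at least $1/2$. By Chernoff's bound, w.h.p. the final residual has length at most one for all $O(n^m)$ choices of $\xi'$.

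The part of $\xi$ still to be matched has length at most $1+\sqrt m$. By Lemma 2.1 the reserved vectors w.h.p. match every such vector to within $1/n$. We have used only the first $i=O(|\xi|+L)$ items, and $i\le|J|/5$ if $c$ is small. The loss is at most $5i^2/|J|$. ∎

Given $\theta$, call $x\in Y$ *$\kappa$-exposed* if it carries the pattern on every favourable unreleased block and

$$g\cdot(y-x)\le\frac\kappa n\big(L^2+|H(y-x)|^2\big)\qquad\text{for all }y\in Y. \tag{4.5}$$

Thus $GY$ lies beneath a paraboloid whose vertex is close to $Gx$.

**LEMMA 4.4.** *Assume (2.4) and the conclusions of Lemma 4.3. There is a constant $\kappa$ such that, for every Pareto optimal $x$, some nonnegative $\theta\in\Theta$ makes $x_I$ $\kappa$-exposed and gives $\ell(x_J)\le\kappa L^2/n$.*

PROOF. The condition on patterns is (4.3). Put $z=x_J$, and let $(t,\bar z)$ solve

$$\max\{t:\ G\bar z\ge Gz+t\mathbf 1,\ \bar z\in[0,1]^J\}.$$

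Clearly $t\ge0$. By linear programming duality there is a nonnegative unit vector $\theta^*$ such that $\bar z$ maximises $\theta^*\cdot Gz'$ over $z'\in[0,1]^J$, and $\theta^*\cdot G(\bar z-z)=t\,\theta^*\cdot\mathbf 1$. Choose a nonnegative $\theta\in\Theta$ within $n^{-3}$ of $\theta^*$. Then

$$\ell(\bar z)=O(n^{-2}),\qquad\ell(z)=O(t+n^{-2}).$$

Lemma 4.3(a) gives $|H(\bar z-z^\theta)|=O(L)$. Part (b) then gives $z'\in\{0,1\}^J$ with $|G(z'-\bar z)|=O(L^2/n)$. Replacing $z$ by $z'$ keeps $x$ in $X$, and so cannot increase every coordinate of $Gx$. Hence $t=O(L^2/n)$. It follows that $\ell(z)=O(L^2/n)$ and, by (a), that $|H(z-z^\theta)|=O(L)$.

Now take $y\in Y$ and put $\zeta=H(y-x_I)$. If $|\zeta|>cn/2$, then (4.5) holds for large $\kappa$, since its left side is at most $2n$. Otherwise apply Lemma 4.3(b) to

$$\xi=H(z-z^\theta)-\zeta+(2/n)P\mathbf 1,$$

obtaining a point $z''$. Form $x'\in X$ from $x$ by replacing $x_I$ by $y$ and $z$ by $z''$. By (2.1),

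$$G(x'-x)=\frac2n\mathbf 1+e+\Big[g\cdot(y-x_I)+\ell(z)-\ell(z'')-\frac2n\theta\cdot\mathbf 1\Big]\theta,\qquad|e|\le\frac1n .$$

As $\theta\ge0$ and $x$ is Pareto optimal, the bracket must be negative. Therefore $g\cdot(y-x_I)\le\ell(z'')+O(1/n)=O((L^2+|\zeta|^2)/n)$. ∎

We would like to replace $|H(y-x)|^2$ in (4.5) by $O(L)\,d(x,y)$. There are too many pairs for a union bound. The next proof compares the unstable exposed points with a larger class of points that can be counted.

**LEMMA 4.5.** *Fix $\kappa$, condition on $J$, and fix a nonnegative unit vector $\theta$. There is a constant $K'$, independent of $J$ and $\theta$, such that w.h.p. either (2.4) fails or every $\kappa$-exposed point is $(K'L/n,\kappa L^2/n)$-stable for $g$ in $Y$. If no switches are used, so that $Y=X$, the same holds for any unit vector $\theta$.*

PROOF. In this proof $G$, $g$ and $H$ are restricted to $I$, and $Q$ denotes the law (4.4). Put $\delta=\kappa L^2/n$ and $\mu_1=2\kappa L/n$. For $x\in Y$, let $\mathcal B_x$ be the event that $\|G\|\le3\sqrt n$ and

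$$g\cdot(y-x)\le\delta+\frac{2\kappa}n|H(y-x)|^2+\mu_1d(x,y)\qquad\text{for all }y\in Y. \tag{4.6}$$

We first prove that, for a constant $C_3$ depending only on $m$ and $\kappa$,

$$\sum_{x\in Y}Q(\mathcal B_x)\le n^{C_3}. \tag{4.7}$$

Take an $n^{-2}$-net, of size $O(n^{3m})$, of the ball of radius $3n$ in $\theta^\perp$. For $\xi$ in this net put $c_\xi(y)=-(2\kappa/n)|Hy-\xi|^2$. On $\mathcal B_x$ some $\xi$ is within $n^{-2}$ of $Hx$. Then (4.6) shows that $x$ is within $2\delta$ of the maximum of

$$c_\xi(y)+(g+\mu_1s(x))\cdot y .$$

Translate $g$ by $\mu_1s(x)$, keeping $H$ fixed. On $\mathcal B_x$ this lowers the Gaussian factor in (4.4) by a factor of at most $e^{4\mu_1n}$. Each entry of $G$ moves by at most $\mu_1$, and hence so does each $\log(1-\psi_j)$. The sum in (4.7) is therefore at most $e^{5\mu_1n}\sum_\xi E_Q|N_\xi|$, where $N_\xi$ is the set of points within $2\delta$ of the maximum of $c_\xi(y)+g\cdot y$.

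Condition on $H$, which fixes $c_\xi$. At most $|S|$ of the factors $1-\psi_j$ involve $g_S$, and each lies in $[1/2,1]$. So the conditional density of $g_S$ given the other coordinates is at most $(2/\sqrt{2\pi})^{|S|}\le1$. Lemma 2.2 gives $E_Q|N_\xi|\le e^{4\sqrt{2n\delta}}$, and (4.7) follows.

Now put $\mu=K'L/n$. Suppose that $\|G\|\le2\sqrt n$ and that $x$ is exposed but not $(\mu,\delta)$-stable. Let $y$ be the lexicographically first maximiser of $g\cdot(y-x)-\mu d(x,y)$, and put $v=(y-x)/|y-x|$. The vector $v$ depends only on $x$ and $g$. By (4.5), $|Hv|^2>K'L/\kappa$. Hence

$$e\cdot Hv\ge\sqrt{K'L/(\kappa m)}$$

for one of the $2m$ signed vectors $e$ of a fixed orthonormal basis of $\theta^\perp$. Let $\mathcal A_{x,e}$ be the event that all this occurs. On it, consider the map

$$(g,H)\mapsto(g,H'),\qquad H'=H-\sqrt L\,ev^T .$$

For fixed $g$ this is a translation, so it is injective and preserves volume. For all $y'\in Y$,

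$$|H(y'-x)|^2\le2|H'(y'-x)|^2+2L\,d(x,y').$$

Thus the image of $\mathcal A_{x,e}$ lies in $\mathcal B_x$. The Gaussian factor in (4.4) is multiplied by

$$\exp\big(\sqrt L\,e\cdot Hv-L/2\big)\ge n^{\sqrt{K'/(\kappa m)}-1/2}.$$

We claim that the product in (4.4) is multiplied by at least $1/n$. If $d(x,y)\le L$, then at most $L$ of its factors change, and the claim is clear. If $d(x,y)>L$, each entry of $G$ moves by less than one. Now $y$ agrees with $x$ on every favourable block. Otherwise, overwriting that block would bring $y$ closer to $x$ without lowering $g\cdot y$, since $\theta\ge0$. So every block whose data change has $\rho_j<0$ beforehand and $\rho_j<1$ afterwards, and its $\psi_j$ stays zero. This proves the claim. If there are no switches the product is empty, and the sign of $\theta$ is irrelevant.

We conclude from (4.7) that

$$\sum_{x,e}Q(\mathcal A_{x,e})\le2m\,n^{C_3+3/2-\sqrt{K'/(\kappa m)}}.$$

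Since $C_3$ does not depend on $K'$, the lemma follows. ∎

We can now finish the proof of Theorem 1.2. Apply Lemma 4.5 to every nonnegative $\theta\in\Theta$. Let $x$ be Pareto optimal, take $\theta$ from Lemma 4.4, and let $x'\in X$. The contributions to $g\cdot(x'-x)$ are w.h.p. bounded as follows:

- from $I$, by $\kappa L^2/n+(K'L/n)\,d(x,x')$;
- from $J$, by $\ell(x_J)\le\kappa L^2/n$;
- from the released blocks, by zero, using (4.3) and $\theta\ge0$.

So w.h.p. every Pareto optimal point is $(KL/n,KL^2/n)$-stable in $X$ for some $\theta\in\Theta$, where $K=\max(K',2\kappa)$. This event does not mention $J$. By Lemma 4.1, applied to each $\theta$ under the original law (1.2), w.h.p. all these points are output. Deleting the dominated members of the output leaves exactly the Pareto optimal points. ∎

For Theorem 1.3 we use no switches. Write the objective as $\Psi(Gx)$, where $\Psi(u)=u_0+f(-u_1,\dots,-u_m)$. Let $x$ be a maximiser, let $\lambda=\nabla\Psi(Gx)$, and choose $\theta\in\Theta$ within $n^{-3}$ of $\lambda/|\lambda|$. Note that $1\le|\lambda|\le1+\kappa$. For $y\in X$ put $\Delta=g\cdot(y-x)$. Since $\Psi(Gy)\le\Psi(Gx)$, Taylor's theorem and (2.4) give

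$$\Delta\le\frac\kappa{2n}\big(\Delta^2+|H(y-x)|^2\big)+2n^{-2}. \tag{4.8}$$

We must rule out $\Delta>n/\kappa$. By Gaussian concentration on $\Theta$ and (2.4), w.h.p. the support function of $GX$ is everywhere within $\rho=O(\sqrt{nL})$ of $\omega\le n$. Then $GX$ lies in the ball of radius $R=\omega+\rho$, and every point of the boundary sphere is within $2\sqrt{R\rho}=o(n)$ of $GX$. As $\Psi$ is Lipschitz and increasing in $u_0$, we have $\Psi\le\Psi(Gx)+o(n)$ on the whole ball. At the point $Gx+tG(y-x)$, where $0<t\le1$, this gives

$$t\,\lambda\cdot G(y-x)\le2\kappa t^2n+o(n).$$

Taking $t$ to be a small constant shows that $\Delta\le n/\kappa$, uniformly in $f$ and $y$.

Now (4.8) yields $\Delta\le\kappa|H(y-x)|^2/n+4n^{-2}$. Thus $x$ is $\kappa$-exposed, and Lemmas 4.5 and 4.1 show that w.h.p. it is output. None of the events used depends on $f$. ∎

## 5. Proof of Theorem 1.4

We reduce from CLIQUE. Take a graph with $e$ edges and an integer $r$ with $\binom r2\le e$. Give each vertex size $e+1$ and each edge size $1$. Call a set of vertices and edges *closed* if it contains both ends of each of its edges. There is an $r$-clique if and only if some closed set has size exactly $s^*=r(e+1)+\binom r2$.

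Let $q$ be the total size, and put $M=q^5$ and $N=q^6$. Replace each element of size $s$ by a directed cycle on $sM$ items. Add arcs from the cycle of each edge to the cycles of its ends, and add $N$ isolated items. Put

$$b=N/6+s^*M/2,\qquad v_0=N/3+s^*M/2,$$

and draw uniform profits $p_j$ and weights $w_j$.

The expected absolute deviations of the cycles' total profits and weights from their means sum to $O(q\sqrt M)=o(q^4)$. So a.s. every closed set of size $s$ has profit and weight $sM/2+o(q^4)$. Sums of bounded functions over the isolated items are likewise within $o(q^4)$ of their means.

Suppose there is a closed set of size $s^*$. Take it together with the isolated items having $p_j>w_j$, which have expected total profit $N/3$ and weight $N/6$. Any excess weight can be removed by dropping $o(q^4)$ of these items of weight at least $1/2$. Thus a.s. $v_{\rm IP}\ge v_0-o(q^4)$.

Suppose there is no such set. Direct integration gives

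$$E\big(p_j-(1+\eta)w_j\big)^+\le(1-\eta+\eta^2)/6,\qquad|\eta|\le1 .$$

Use the multiplier $1+\eta$, where $\eta=\pm1/q$. A.s. every feasible solution whose closed set has size $s$ has profit at most

$$\frac{sM}2+(1+\eta)\Big(b-\frac{sM}2\Big)+\frac{N(1-\eta+\eta^2)}6+o(q^4)=v_0+\frac{\eta(s^*-s)M}2+\frac{N\eta^2}6+o(q^4).$$

Since $s\ne s^*$, one choice of sign makes this at most $v_0-q^4/3+o(q^4)$. Comparing the optimal profit with $v_0-q^4/6$ therefore decides CLIQUE with bounded error. ∎

## Appendix 1

PROOF OF LEMMA 3.1. It is enough to treat an arbitrary sequence of instances with $\tau\to\infty$, and we may pass to subsequences. As in [15] and [8], the main tool is the second moment method.

Let $\Lambda$ be a random linear map into $\mathbb R^m$ of one of two kinds. Either it is standard, or it is $\sqrt D\,U$, where $U$ consists of $m$ rows of a uniformly random $D\times D$ orthogonal matrix and $D\to\infty$. In the second case the images of $i\le2$ orthonormal vectors form an $m\times i$ matrix $B$. Its density is proportional to $\det(I-B^TB/D)^{(D-m-i-1)/2}$ on $\|B\|<\sqrt D$; see [9, Chapter 7]. So in both cases these densities converge uniformly to the standard normal density.

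*Claim.* Fix $c,K'>0$. Let $(v,t)$ be a random pair, independent of $\Lambda$, with $c\le|v|\le K'$ and $|t|\le K'$. Let $(v',t')$ be an independent copy. Suppose that $v\cdot v'\to0$ in probability and

$$\Pr\big(\operatorname{dist}(v',\mathbb Rv)<c\big)=o(\delta^m). \tag{A1}$$

Then a.s. $|\Lambda v-t|\le\delta$ for some possible value of $(v,t)$.

To prove this, put $Z=\Pr(|\Lambda v-t|\le\delta\mid\Lambda)$. Let $V_\delta$ be the volume of a ball of radius $\delta$ in $\mathbb R^m$. Let $\rho$ be the mean over $(v,t)$ of the $N(0,|v|^2I)$ density at $t$. Then $\rho$ is bounded below, and $EZ=V_\delta(\rho+o(1))$.

The pairs counted in (A1) contribute $o(\delta^m)\,O(\delta^m)$ to $EZ^2$. For all other pairs the joint density of $(\Lambda v,\Lambda v')$ is bounded. When also $v\cdot v'=o(1)$, it is within $o(1)$ of the product of the two normal densities. So $EZ^2=V_\delta^2(\rho^2+o(1))$, and $\Pr(Z>0)\ge(EZ)^2/EZ^2\to1$. This proves the claim.

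Now put $R=\exp((1-\eta/4)^2\tau^2/2)$, so that $R\delta^m\ge e^{\eta\tau^2/4}$. After passing to a subsequence, one of the following cases holds.

*Case 1. For some fixed $r\in(0,1)$, $T$ has an $r$-separated subset $T'$ with at least $R$ points.*

Let $x$ be uniform on $T'$. Let $V$ be spanned by the eigenvectors of $E\,xx^T$ with eigenvalues exceeding $1/\tau$. Then $\dim V\le\tau$. If $v$ is the component of $x$ in $V^\perp$, then $E(v\cdot v')^2\le1/\tau$.

Consider any subspace of dimension at most $\tau+1$. The points of $T'$ within $r/4$ of it project to an $(r/2)$-separated subset of its unit ball. So there are at most $(5/r)^{\tau+1}=o(R\delta^m)$ of them. Applying this to $V$ and to $V+\mathbb Rv$ shows that $\Pr(|v|<r/4)=o(1)$ and that (A1) holds with $c=r/4$.

Condition on the restriction of $H$ to $V$, and put $t_x=t-H(x-v)$. With probability at least $1-2(K+\sqrt m)/K'$, at least half the points have $|t_x|\le K'$. Restrict $x$ to those which also have $|v|\ge r/4$. They form at least a third of $T'$, so the hypotheses of the claim hold for $(v,t_x)$. Apply it with $\Lambda$ equal to the restriction of $H$ to $V^\perp$, and then let $K'\to\infty$.

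*Case 2. For some $r\to0$, $T$ is covered by fewer than $R$ balls of radius $r$.*

By (2.2), one of the balls meets $T$ in a set $T'$ of width at least $\eta\tau/4$. Let $z$ be its centre, and write $x^\perp$ for the projection of $x$ onto $z^\perp$. The projection of $T'$ lies in the ball of radius $r$ about the origin and has width $\omega'\ge\eta\tau/4-r\ge\eta\tau/5$. Condition on the restriction of $H$ to $\mathbb Rz$. The targets $t_x=t-H(x-x^\perp)$ all have length at most $K'$, except with a probability which tends to zero as $K'\to\infty$.

Put $D=\lceil(15\omega'/\eta)^2\rceil\ge9\tau^2$. On $z^\perp$ the map $H$ has the law of $U\Gamma$, where $\Gamma$ is standard with $D$ rows and independent of $U$. Since $r\sqrt D=o(\omega')$, (2.3) shows that a.s. the support function of $\{\Gamma x^\perp:x\in T'\}$ is uniformly $(1+o(1))\omega'$. Fix such a $\Gamma$. For a unit vector $u\in\mathbb R^D$, the point $x(u)$ maximising $u\cdot\Gamma x^\perp$ then satisfies $|\Gamma x(u)^\perp-\omega'u|=o(\omega')$, uniformly in $u$.

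Take $u$ uniform on the sphere and put

$$v=\Gamma x(u)^\perp/\sqrt D=(\eta/15)u+o(1).$$

For independent $u,u'$ we have $u\cdot u'\to0$ in probability, and

$$\Pr(|u\cdot u'|\ge1/2)\le2e^{-D/8}=o(\delta^m).$$

So the claim applies to $(v,t_{x(u)})$, with $c=\eta/30$ and $\Lambda=\sqrt D\,U$. Letting $K'\to\infty$ completes the proof. ∎

## References

[1] Beier, R. and Vöcking, B. (2004). Random Knapsack in Expected Polynomial Time. *J. Comput. System Sci.* 69 306–329.

[2] Beier, R. and Vöcking, B. (2006). Typical Properties of Winners and Losers in Discrete Optimization. *SIAM J. Comput.* 35 855–881.

[3] Borst, S., Dadush, D., Huiberts, S. and Tiwari, S. (2023). On the Integrality Gap of Binary Integer Programs with Gaussian Data. *Math. Programming* 197 1221–1263.

[4] Borst, S., Dadush, D. and Mikulincer, D. (2023). Integrality Gaps for Random Integer Programs via Discrepancy. *Proc. ACM-SIAM Sympos. Discrete Algorithms*. arXiv:2203.11863.

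[5] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[6] Dey, S. S., Dubey, Y. and Molinaro, M. (2021). Branch-and-Bound Solves Random Binary IPs in Polytime. *Proc. ACM-SIAM Sympos. Discrete Algorithms*. 579–591.

[7] Doron-Arad, I. and Shachnai, H. (2023). Tight Bounds for Budgeted Maximum Weight Independent Set in Bipartite and Perfect Graphs. arXiv:2307.08592.

[8] Dyer, M. E. and Frieze, A. M. (1989). Probabilistic Analysis of the Multidimensional Knapsack Problem. *Math. Oper. Res.* 14 162–176.

[9] Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, Hayward.

[10] Ekeland, I. (1974). On the Variational Principle. *J. Math. Anal. Appl.* 47 324–353.

[11] Goldberg, A. and Marchetti-Spaccamela, A. (1984). On Finding the Exact Solution of a Zero-One Knapsack Problem. *Proc. 16th Annual ACM Sympos. Theory of Computing*. 359–368.

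[12] Handler, G. Y. and Zang, I. (1980). A Dual Algorithm for the Constrained Shortest Path Problem. *Networks* 10 293–309.

[13] Kelner, J. A. and Nikolova, E. (2007). On the Hardness and Smoothed Complexity of Quasi-Concave Minimization. *Proc. 48th IEEE Sympos. Foundations of Computer Science*.

[14] Lawler, E. L. (1972). A Procedure for Computing the K Best Solutions to Discrete Optimization Problems and Its Application to the Shortest Path Problem. *Management Sci.* 18 401–405.

[15] Lueker, G. S. (1982). On the Average Difference Between the Solutions to Linear and Integer Knapsack Problems. In *Applied Probability–Computer Science: The Interface*, Vol. I. Birkhäuser, Boston, 489–504.

[16] Moitra, A. and O'Donnell, R. (2012). Pareto Optimal Solutions for Smoothed Analysts. *SIAM J. Comput.* 41 1266–1284.

[17] Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris.

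[18] Pferschy, U. and Schauer, J. (2009). The Knapsack Problem with Conflict Graphs. *J. Graph Algorithms Appl.* 13 233–249.

[19] Pisier, G. (1986). Probabilistic Methods in the Geometry of Banach Spaces. *Lecture Notes in Math.* 1206. Springer, Berlin, 167–241.

[20] Röglin, H. and Teng, S.-H. (2009). Smoothed Analysis of Multiobjective Optimization. *Proc. 50th IEEE Sympos. Foundations of Computer Science*.

[21] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[22] Vitale, R. A. (1996). The Wills Functional and Gaussian Processes. *Ann. Probab.* 24 2172–2178.
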